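# Cross-Ranker: Minimax-Optimal Learning of the Unsmoothed Ranking Loss for Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritizing individuals for treatment calls for the order of their treatment effects. A natural objective is a pairwise loss whose label records which of two individuals benefits more. This label is discontinuous, so the Rank-Learner of Arno et al. (2026) smooths it before correcting it for nuisance error. We ask how well the original, unsmoothed loss can be learned, and whether that correction is the right one. Let the response surfaces and the propensity score be estimated with errors $\varepsilon$ and $\delta$. Let the density of the treatment effect have Sobolev smoothness $\beta\ge1/2$, and let its score-weighted version have smoothness $\alpha\le\min(1,\beta)$. For score classes of bounded complexity, we show that the worst-case minimax rate is

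$$n^{-1/2}+\delta\varepsilon+\varepsilon^{2(1+\alpha+\beta)/(2+\beta)}.$$

It is attained by *Cross-Ranker*, which adds the product of the two individuals' residuals to the pseudo label. For $\alpha=1$ the last term is $\varepsilon^2$, whereas the Rank-Learner label has worst-case bias of order at least $\varepsilon^{4/3}$ at every smoothing level. We also prove that no nonconstant group-level target that depends only on the order of the treatment effects can be estimated doubly robustly.

## 1 Introduction

When a treatment cannot be given to everyone, someone must decide who comes first. A common principle is to follow the order of the conditional average treatment effect (CATE).

**Examples.** *A clinic orders its waiting list by a simple score and wants the patient who benefits more to be placed first. A job agency wants a confidence interval for how well its profiling score agrees with the order of true training benefits.*

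Arno et al. (2026) express this goal through a binary ranking loss $\mathcal L^{\rm bin}$. Its labels are not differentiable, so they smooth them at a temperature $\kappa$ and derive a Neyman-orthogonal pseudo label. Their guarantees hold for fixed $\kappa$, where the loss still depends on effect magnitudes. Pure ranking is recovered only as $\kappa\to0$, and there the correction weight diverges. This leaves a basic question: *how accurately can $\mathcal L^{\rm bin}$ itself be learned, and which pseudo label achieves this?*

The answer uses the pairwise structure. The second-order remainder of the orthogonal label contains each individual's squared error and the product of the two errors. The squared errors cannot be estimated from a black-box first stage, but they largely cancel when averaged over partners. The product need not cancel, but it can be estimated, because the two individuals are independent.

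Our main **contributions** are: **(1)** We propose a cross-corrected pseudo label and bound its error for $\mathcal L^{\rm bin}$ over general score classes. In the smooth case, nuisance errors of order $n^{-1/4}$ give the root-$n$ rate. **(2)** We prove matching lower bounds for all learners. **(3)** We show that the label without the product term is suboptimal whenever $\alpha>0$, for every temperature and smoothing function. **(4)** We show that an error of order $\varepsilon^2$ is unavoidable for every nonconstant ordinal target on finitely many groups, even in a randomized trial.

## 2 Related work

**Ranking of treatment effects.** The pairwise logistic loss goes back to Burges et al. (2005), and Clémençon et al. (2008) analyze ranking with observed labels. Kamran et al. (2024) and Vanderschueren et al. (2024) rank treatment effects directly. The closest work is Arno et al. (2026), whose label we extend. Yang et al. (2026) carry that label to censored outcomes, again at fixed $\kappa$.

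**Debiasing non-smooth and pairwise functionals.** Escanciano and Terschuur (2022) develop first-order corrections for U-statistics, including the Gini coefficient of a regression function. Levy and van der Laan (2018) smooth the distribution function of the CATE, which is generally not pathwise differentiable (Munch and Gerds, 2026). Smoothing followed by a first-order correction typically leaves a term $\varepsilon^2/\kappa$, as in Zhang et al. (2026).

Multiplying residuals of distinct observations is the basic device of higher-order influence functions (Robins et al., 2008). Recent developments include Chernozhukov and Shi (2026) and Escanciano and Terschuur (2026). We borrow this device. Its usual purpose is to estimate a squared error through a basis in the covariates, whereas our term needs no such basis. That the smoothness of two factors adds up in a bilinear functional is familiar from Bickel and Ritov (1988).

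**Structure-agnostic lower bounds.** We use the framework of Balakrishnan et al. (2023). For linear functionals of generalized regressions, Jin and Syrgkanis (2025) obtain the rates $n^{-1/2}+\delta\varepsilon$ and $n^{-1/2}+\delta\varepsilon+\varepsilon^2$. Bonvini et al. (2024) combine the framework with smoothness conditions for the average treatment effect. Our mixture argument follows this literature.

**Research gap.** To our knowledge, neither the optimal rate for $\mathcal L^{\rm bin}$ nor a label that attains it was known. Table 1 summarizes our results in one case.

| Label | Worst-case error due to $\varepsilon$ | Root-$n$ rate requires |
|---|---|---|
| Hard plug-in | $\varepsilon$ | $\varepsilon\lesssim n^{-1/2}$ |
| Rank-Learner, any $\kappa$ | at least $\varepsilon^{4/3}$ | $\varepsilon\lesssim n^{-3/8}$ |
| First-order label, any link and $\kappa$ | at least $\varepsilon^{3/2}$ | $\varepsilon\lesssim n^{-1/3}$ |
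| **Cross-Ranker** | $\varepsilon^2$ (optimal) | $\varepsilon\lesssim n^{-1/4}$ |

*Table 1: Positioning of methods for $\alpha=\beta=1$ and a known propensity score.*

## 3 Problem setup

**Data.** We observe $n\ge2$ i.i.d. copies of $W=(X,T,Y)$, with $T\in\{0,1\}$ and $|Y|\le1$. A prime on a random variable denotes an independent copy.

**Identification.** Let $e(x)=\mathbb P(T=1\mid X=x)$ and $\mu_t(x)=\mathbb E[Y\mid T=t,X=x]$. Under consistency, positivity and unconfoundedness, the CATE is $\tau=\mu_1-\mu_0$. We often write $\tau,\tau'$ for $\tau(X),\tau(X')$.

**Assumption 3.1 (Black-box first stage).** We are given fixed estimates, for example from an independent sample, with $|\hat\mu_t|\le1$ and $0<c_0\le\hat e\le1-c_0$. For some $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, their $L^4(\mathbb P)$ errors satisfy
$$\|\hat\mu_t-\mu_t\|_4\le\varepsilon\quad(t=0,1),\qquad \|\hat e-e\|_4\le\delta .$$

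Write $\hat\tau=\hat\mu_1-\hat\mu_0$ and $\Delta=\tau-\hat\tau$. The doubly robust residual is
$$R=\frac{T\,(Y-\hat\mu_1(X))}{\hat e(X)}-\frac{(1-T)(Y-\hat\mu_0(X))}{1-\hat e(X)} .$$

**Objective.** Let $\mathcal G$ be a pointwise separable class of scores with $|g|\le1$. Any other fixed bound only changes constants. With $\sigma$ the logistic function and $\ell$ the binary cross-entropy,
$$\mathcal L^{\rm bin}(g)=\mathbb E\,\ell\big(\sigma(g(X)-g(X')),\,\mathbf 1\{\tau>\tau'\}\big).$$
The *excess risk* of $g$ is $\mathcal L^{\rm bin}(g)-\inf_{\mathcal G}\mathcal L^{\rm bin}$. We do not assume that $\mathcal G$ contains a perfect ranker.

Let $\mathcal Fh(\omega)=\int e^{i\omega t}h(t)\,dt$ and $\|h\|_{H^a}^2=\int(1+\omega^2)^a|\mathcal Fh|^2\,d\omega$.

**Assumption 3.2 (Distribution of the effect).** Let $0\le\alpha\le\min(1,\beta)$. The variable $\tau(X)$ has a density $f\le B$ with $\|f\|_{H^\beta}\le B$. For each $g\in\mathcal G$, the function $\nu_g(t)=\mathbb E[g(X)\mid\tau=t]\,f(t)$ satisfies $\|\nu_g\|_{H^\alpha}\le B$.

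These conditions concern functions of one real variable, and nothing is assumed to be smooth in $x$. For $\alpha=0$ the condition on the scores is automatic, since $|\nu_g|\le f$.

We set
$$m=1+\alpha+\beta,\qquad \gamma=\frac{2m}{2+\beta}\in[1,2],\qquad \rho=n^{-1/2}+\delta\varepsilon+\varepsilon^\gamma .$$
Unless stated otherwise, constants in $\lesssim$ depend only on $\alpha,\beta,B,c_0$ and the link defined next.

## 4 Principles of debiased pairwise comparison

**Smoothing.** A *link* is a smooth function $K$ with $K(u)+K(-u)=1$ and $K(\infty)=1$, whose derivative $k$ satisfies $|k^{(j)}(u)|\lesssim e^{-|u|}$ for $0\le j\le5$. It has *order* $r\ge2$ if $|1-\mathcal Fk(\omega)|\lesssim|\omega|^r$. The logistic function has order 2, and $(4\sigma(2u)-\sigma(u))/3$ has order 4. Further Richardson extrapolation gives any order. Put $K_\kappa(u)=K(u/\kappa)$ and $k_\kappa=K_\kappa'$.

**The first-order label.** With $D=\hat\tau(X)-\hat\tau(X')$, let
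$$t^{(1)}(W,W')=K_\kappa(D)+k_\kappa(D)(R-R').$$
For $K=\sigma$, this is the Rank-Learner pseudo label.

**What orthogonality leaves behind.** Suppose $\hat e=e$, so that $\mathbb E[R\mid X]=\Delta$. To second order, the conditional mean of $t^{(1)}$ differs from $K_\kappa(\tau-\tau')$ by
$$-\tfrac12k_\kappa'(\tau-\tau')\,\big(\Delta^2+\Delta'^2\big)+k_\kappa'(\tau-\tau')\,\Delta\Delta' .$$
The function $k_\kappa'$ is odd, with height $\kappa^{-2}$ and width $\kappa$. In each squared term, one individual is integrated against a smooth density, and the positive and negative parts cancel. In the product term, $\Delta'$ can oscillate in step with $k'_\kappa$, which leaves a bias $\varepsilon^2/\kappa$.

## 5 Cross-corrected ranking of treatment effects

**Motivation.** By independence, $\mathbb E[RR'\mid X,X']=\mathbb E[R\mid X]\,\mathbb E[R'\mid X']$. We can therefore subtract the product term. The *cross-corrected label* is
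$$t^\times(W,W')=K_\kappa(D)+k_\kappa(D)(R-R')-k_\kappa'(D)\,RR' ,$$
and the empirical loss is
$$\hat{\mathcal L}(g)=\frac1{n(n-1)}\sum_{i\ne j}\ell\big(\sigma(g(X_i)-g(X_j)),\,t^\times(W_i,W_j)\big).$$
The cross-entropy is affine in its label, so labels outside $[0,1]$ are allowed. We do not clip them.

**Theorem 5.1 (Bias).** *Under Assumptions 3.1 and 3.2, let the link have order $r$ and let $\varepsilon^{4/5}\le\kappa\le1$. Then*
$$\sup_{g\in\mathcal G}\big|\mathbb E\hat{\mathcal L}(g)-\mathcal L^{\rm bin}(g)\big|\lesssim\kappa^{\min(r,m)}+\varepsilon^2\kappa^{\alpha-1}+\varepsilon^4\kappa^{-3}+\delta\varepsilon .$$

*Proof.* See Appendix A.

**Intuition of the bound.** The first term is the smoothing bias. The second comes from one individual's squared error, and for $\alpha=1$ it does not grow as $\kappa$ decreases. The third comes from the interaction of two squared errors and replaces $\varepsilon^2/\kappa$. The last is the usual doubly robust remainder. The first two terms balance at $\kappa=\varepsilon^{2/(2+\beta)}$ when $r\ge m$.

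## 6 Cross-Ranker: A two-stage learner for the unsmoothed loss

① **Nuisance estimation.** Fit $\hat\mu_0,\hat\mu_1,\hat e$ on a separate sample by any method.

② **Cross-corrected learning.** Take a link of order $r\ge m$ and $\kappa=\max\{\varepsilon^{2/(2+\beta)},n^{-1/3}\}$. Let $\hat g$ minimize $\hat{\mathcal L}$ over $\mathcal G$. The objective is convex in $g$.

③ **Inference.** Sort new individuals by $\hat g$.

We measure the size of $\mathcal G$ by
$$J=\int_0^1\sup_Q\sqrt{1+\log\mathcal N(u,\mathcal G,L^2(Q))}\,du,$$
where $\mathcal N$ is the covering number and $Q$ ranges over probability measures. A class of pseudo-dimension $v\ge1$, such as ReLU networks with a fixed architecture and bounded output, has $J\lesssim\sqrt v$.

**Theorem 6.1 (Upper bounds).** *Let Assumptions 3.1 and 3.2 hold with $\beta\ge1/2$.*

*(a) For every class $\mathcal G$,*
$$\mathbb E\sup_{g\in\mathcal G}\big|\hat{\mathcal L}(g)-\mathcal L^{\rm bin}(g)\big|\lesssim Jn^{-1/2}+\delta\varepsilon+\varepsilon^\gamma .$$
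*The same bound holds for the expected excess risk of $\hat g$.*

*(b) Let $\mathcal G=\{\theta^\top S:|\theta|\le1\}$ for a feature vector $S(X)\in\mathbb R^d$ with $|S|\le1$ and $\operatorname{Cov}(S)\succeq c_1I$, $c_1>0$. Then the expected excess risk is $\lesssim\rho^2$, with a constant that also depends on $d$ and $c_1$.*

*Proof.* See Appendix B.

In the smooth case, a temperature that does not depend on $\varepsilon$ or $\beta$ gives a normal limit. Let $R^0$ denote the residual $R$ evaluated at the true nuisance functions.

**Theorem 6.2 (Root-$n$ limit).** *Fix $\mathbb P$ and $g$ satisfying Assumption 3.2 with $\alpha=1<\beta$, and let $e$ be bounded away from 0 and 1. Use a link of order 4 and $\kappa=n^{-1/6}$. If Assumption 3.1 holds with $\varepsilon=o(n^{-1/4})$ and $\delta=O(n^{-1/4})$, then*
$$\sqrt n\,\big(\hat{\mathcal L}(g)-\mathcal L^{\rm bin}(g)\big)\rightsquigarrow N(0,\operatorname{Var}\varphi_g),$$
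*where*
$$\varphi_g=2\,\mathbb E\big[\ell(\sigma(g(X)-g(X')),\mathbf 1\{\tau>\tau'\})\mid X\big]-2f(\tau)\big(g(X)-\mathbb E[g\mid\tau]\big)R^0 .$$

*Proof.* See Appendix B.

Thus the variance does not diverge as the temperature falls, although the individual labels do.

## 7 Lower bounds

**Two-group design.** The lower bounds hold already for the problem of deciding which of two groups goes first. Let $X=(U,S,V)\in[-1,1]\times\{\pm1\}\times[0,1)$, with $\hat\mu_1=U$, $\hat\mu_0=0$ and $\hat e=1/2$. We use the classes $\mathcal G_2=\{S,-S\}$ and $\mathcal G_{\rm lin}=\{\theta S:|\theta|\le1\}$. Worst cases are taken over all laws with $\operatorname{Var}S\ge3/4$ that satisfy Assumptions 3.1 and 3.2, where $B$ exceeds a constant depending on $\beta$.

### 7.1 All learners

**Theorem 7.1 (Minimax lower bound).** *For all $0\le\alpha\le\min(1,\beta)$ and all $n,\varepsilon,\delta$, every learner has worst-case expected excess risk $\gtrsim\rho$ over $\mathcal G_2$ and $\gtrsim\rho^2$ over $\mathcal G_{\rm lin}$. Every estimator of $\mathcal L^{\rm bin}(S)$ has worst-case expected error $\gtrsim\rho$. This remains true if the errors in Assumption 3.1 are measured in the supremum norm.*

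*Proof.* See Appendix C.

Both parts of Theorem 6.1 are therefore sharp in $n$, $\varepsilon$ and $\delta$.

The theorem also settles the case $\alpha=\beta=0$, where only a bounded density is assumed and $\gamma=1$. The hard plug-in label $\mathbf 1\{D>0\}$ is wrong with probability at most $2\,\mathbb P(|\tau-\tau'|\le2|\Delta|)\lesssim\varepsilon$. It thus estimates $\mathcal L^{\rm bin}(S)$ at the rate $n^{-1/2}+\varepsilon$, and no debiasing can improve on it.

### 7.2 First-order labels

**Theorem 7.2 (The product term is needed).** *Fix any link and put $\bar m=m$. For the logistic link, put $\bar m=\min(2,m)$ instead. For all small $\varepsilon$ and every $\kappa>0$, there is a law in the two-group design with $e=\hat e$ such that the population loss with label $t^{(1)}$ differs from $\mathcal L^{\rm bin}$ at $g=S$ by*
$$\gtrsim\varepsilon^{2\bar m/(\bar m+1)} .$$
*Its minimizer over $\mathcal G_{\rm lin}$ has excess risk $\gtrsim\varepsilon^{4\bar m/(\bar m+1)}$.*

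*Proof.* See Appendix D.

Since $m+1=2+\alpha+\beta$, we have $2\bar m/(\bar m+1)<\gamma$ whenever $\alpha>0$. For the Rank-Learner label this exponent never exceeds $4/3$.

### 7.3 All ordinal targets

In a randomized trial, the squared-error CATE loss can be estimated, up to a constant in $g$, at the root-$n$ rate whatever $\varepsilon$ is. One might hope to regain this property by changing the ranking loss. The next result rules this out for targets that ignore effect magnitudes.

Let $S$ now be uniform on finitely many groups. A *profile* lists the densities of $\tau$ in the groups, each continuous and strictly positive on $[-\frac12,\frac12]$. A map $\Theta$ from profiles to a metric space is *ordinal* if replacing $\tau$ by $h(\tau)$ leaves it unchanged for every increasing $C^1$ diffeomorphism $h$ of this interval. Examples are $\mathcal L^{\rm bin}(g)$ for a group-level score $g$, concordance probabilities between groups, and the share of a group in the top decile of effects.

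**Theorem 7.3 (No ordinal target is doubly robust).** *For every nonconstant ordinal $\Theta$ there is $c>0$ with the following property. For all $\varepsilon\in(0,1]$, all $n$ and every estimator $\hat\Theta$, some law with $e=\hat e=1/2$ and $|\hat\mu_t-\mu_t|\le\varepsilon$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\hat\Theta,\Theta)\ge c\varepsilon^2\big)\ge1/4 .$$

*Proof.* See Appendix E.

Criteria that weight each mistake by the size of the effect difference, such as the area under the targeting operator curve, are not ordinal. The theorem does not apply to them.

## 8 Conclusion

We determined the minimax rate for the unsmoothed ranking loss and attained it with a higher-order link and one extra term in the pseudo label. An ordinal objective asks less of the score class than CATE regression does, but it asks more of the first stage.

Our results are theoretical, and we report no experiments. We do not match the lower bound for $0<\beta<1/2$. Outside Theorem 6.2, our temperature uses $\varepsilon$ and $\beta$. Theorem 7.2 concerns unclipped labels and temperatures that may depend on $n,\varepsilon,\alpha,\beta$ but not on the sample.

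## Appendix A. Bias of the cross-corrected loss

### A.1 Preliminaries

Let $\Phi(u)=\log(2\cosh(u/2))$, so that $\ell(\sigma(u),t)=\Phi(u)-(t-\frac12)u$. The centered label $s=t^\times-\frac12$ is antisymmetric in $(W,W')$. Hence
$$\mathcal L^{\rm bin}=A-2\Lambda,\qquad\hat{\mathcal L}=\hat A-2\hat\Lambda .$$
Here $A(g)=\mathbb E\,\Phi(g(X)-g(X'))$ and
$$\Lambda(g)=\tfrac12\mathbb E[g(X)\operatorname{sgn}(\tau-\tau')]=\int\nu_g\,(F-\tfrac12),$$
with $F$ the distribution function of $\tau$. The U-statistics $\hat A$ and $\hat\Lambda$ have kernels $\Phi(g(x)-g(x'))$ and $g(x)s(w,w')$. The first is unbiased.

The residual $R$ is bounded, and $z:=\mathbb E[R\mid X]=\Delta+b$, where
$$b=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).$$
Thus $\|\Delta\|_4\le2\varepsilon$, $\|b\|_2\lesssim\delta\varepsilon$ and $\|z\|_2\lesssim\varepsilon$.

Define $q_\kappa(u)=\kappa^{-1}e^{-|u|/\kappa}$ and
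$$\mathcal Qh(x)=\mathbb E\big[q_\kappa(\hat\tau(x)-\hat\tau(X'))\,h(X')\big],\qquad\|a\|_\kappa^2=\int\frac{|a(\omega)|^2}{1+\kappa^2\omega^2}\,d\omega .$$

**Lemma A.1.** *If $\kappa\ge\varepsilon^{4/5}$, then $\mathcal Q1\lesssim1$. For real $h\in L^2(\mathbb P)$, both $\|\mathcal Qh\|_2$ and $\|\mathbb E[he^{i\omega\hat\tau}]\|_\kappa$ are $\lesssim\|h\|_2$.*

*Proof.* On $\{|\Delta|\le\kappa\}$ we have $q_\kappa(t-\hat\tau)\le3q_\kappa(t-\tau)$. So for every $t$,
$$\mathbb E\,q_\kappa(t-\hat\tau)\le6B+\kappa^{-1}\mathbb P(|\Delta|>\kappa)\le6B+16\varepsilon^4\kappa^{-5}\lesssim1 .$$
The kernel of $\mathcal Q$ is symmetric and nonnegative, so the Schur test bounds $\mathcal Q$ on $L^2$. Finally, $\int e^{i\omega u}(1+\kappa^2\omega^2)^{-1}d\omega=\pi q_\kappa(u)$ gives $\|\mathbb E[he^{i\omega\hat\tau}]\|_\kappa^2=\pi\,\mathbb E[h\,\mathcal Qh]$. ∎

Let $I$ be the interval between $\hat\tau$ and $\tau$. For $|h|\le1$, put $\psi_h(t)=\mathbb E[h\,|\tau-t|\,\mathbf 1\{t\in I\}]$.

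**Lemma A.2.** $\int\psi_h^2\le B\,\mathbb E\Delta^4$.

*Proof.* Since $|\psi_h|\le\psi_1$, take $h=1$. Write $\psi_1^2$ using two independent copies. By symmetry, we may restrict to $|\Delta'|\le|\Delta|$ at the cost of a factor 2. Then $t\in I'$ implies $|\tau'-t|\le|\Delta|$, so
$$\int\psi_1^2\le2\,\mathbb E\int_I|\tau-t|\;\mathbb E\big[|\tau'-t|\,\mathbf 1\{|\tau'-t|\le|\Delta|\}\mid X\big]\,dt .$$
The inner expectation is at most $B\Delta^2$, and $\int_I|\tau-t|\,dt=\Delta^2/2$. ∎

### A.2 Proof of Theorem 5.1

**The label factorizes.** Fourier inversion gives
$$K_\kappa(u)-\tfrac12=\frac1{2\pi}\int\mathcal Fk(\kappa\omega)\frac{\sin\omega u}{\omega}\,d\omega .$$
Put $Z_\omega=e^{i\omega\hat\tau}(1+i\omega R)$. Then
$$\operatorname{Im}\big(Z_\omega\overline{Z'_\omega}\big)=(1+\omega^2RR')\sin\omega D+\omega(R-R')\cos\omega D .$$
Comparing with the inversion formula and its first two derivatives yields $s(W,W')=\mathcal B_\kappa(Z,Z')$, where
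$$\mathcal B_\kappa(a,a')=\frac1{2\pi}\int\mathcal Fk(\kappa\omega)\,\frac{\operatorname{Im}\big(a(\omega)\overline{a'(\omega)}\big)}{\omega}\,d\omega .$$

For $h\in\{1,g\}$, let $\tilde\chi_h=\mathbb E[hZ_\omega]$ and $\chi_h=\mathbb E[he^{i\omega\tau}]$. Thus $\chi_1=\mathcal Ff$ and $\chi_g=\mathcal F\nu_g$. Independence and Fubini's theorem give
$$\mathbb E\hat\Lambda(g)=\mathcal B_\kappa(\tilde\chi_g,\tilde\chi_1).$$
Likewise, $\mathcal B_\kappa(\chi_g,\chi_1)=\mathbb E[g\,(K_\kappa(\tau-\tau')-\frac12)]$. Letting $\kappa\to0$ in this last identity gives $\Lambda(g)=\mathcal B_0(\chi_g,\chi_1)$ by dominated convergence.

**The error in each factor.** Taylor's formula reads
$$e^{i\omega\hat\tau}(1+i\omega\Delta)=e^{i\omega\tau}+\omega^2\int_I|\tau-t|\,e^{i\omega t}\,dt .$$
With $M_h=\mathbb E[h\,b\,e^{i\omega\hat\tau}]$, it follows that
$$d_h:=\tilde\chi_h-\chi_h=\omega^2\mathcal F\psi_h+i\omega M_h .$$
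Plancherel's theorem and the two lemmas give $\|\mathcal F\psi_h\|_\kappa\lesssim\varepsilon^2$ and $\|M_h\|_\kappa\lesssim\delta\varepsilon$. Since $|\mathcal Fk(\omega)|\lesssim(1+|\omega|)^{-5}$, we also have
$$|\omega|^j\,|\mathcal Fk(\kappa\omega)|\lesssim\frac{\kappa^{-j}}{1+\kappa^2\omega^2},\qquad j\in[0,3].\tag{1}$$

**Bounding the bias.** By bilinearity,
$$\mathbb E\hat\Lambda(g)-\Lambda(g)=(\mathcal B_\kappa-\mathcal B_0)(\chi_g,\chi_1)+\mathcal B_\kappa(d_g,\chi_1)+\mathcal B_\kappa(\chi_g,d_1)+\mathcal B_\kappa(d_g,d_1).$$
We apply Cauchy–Schwarz to each term. With $a=\min(r,m)\ge1$, the first is at most a constant times
$$\kappa^a\int|\omega|^{a-1}|\chi_g||\chi_1|\le\kappa^a\,\|\nu_g\|_{H^\alpha}\|f\|_{H^\beta}.$$
For the next two, both $f$ and $\nu_g$ are bounded in $H^\alpha$. Using (1) with $j=1-\alpha$ and $j=0$ bounds them by a constant times $\varepsilon^2\kappa^{\alpha-1}+\delta\varepsilon$. For the last, (1) with $j=1,2,3$ gives
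$$|\mathcal B_\kappa(d_g,d_1)|\lesssim\kappa^{-1}(\varepsilon^2/\kappa+\delta\varepsilon)^2\lesssim\varepsilon^4\kappa^{-3}+\delta\varepsilon,$$
because $\delta\varepsilon\le\kappa$. ∎

## Appendix B. Sampling error

### B.1 Variance

Let $\varepsilon^{4/5}\le\kappa\le1$ and $\bar s(w,x')=\mathbb E[s(w,W')\mid X'=x']$. Explicitly,
$$\bar s=K_\kappa(D)-\tfrac12+k_\kappa(D)R-\big(k_\kappa(D)+k'_\kappa(D)R\big)z(x').\tag{2}$$
Put $\Pi_h(w)=\mathbb E[h(X')\bar s(w,X')]$ and $\Gamma(w)=\mathbb E|\bar s(w,X')|$. By (2) and Lemma A.1, $\Gamma\lesssim1+\kappa^{-1}\mathcal Q|z|$. Therefore
$$\|\Gamma\|_2\lesssim1+\varepsilon/\kappa\lesssim1,\qquad\mathbb Es^2\lesssim1+\kappa^{-3}\,\mathbb Eq_\kappa(D)\lesssim\kappa^{-3}.\tag{3}$$
By antisymmetry, the conditional means of $g(X)s(W,W')$ given $W$ and given $W'$ are $g\Pi_1(W)$ and $-\Pi_g(W')$. Both are bounded by $\Gamma$. Hoeffding's decomposition gives
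$$\operatorname{Var}\hat\Lambda(g)\lesssim n^{-1}+n^{-2}\kappa^{-3},\tag{4}$$
where the second term bounds the degenerate part.

### B.2 Proof of Theorem 6.1

Since $\beta\ge1/2$, the chosen temperature satisfies $\kappa\ge\varepsilon^{4/5}$ and $\kappa^m\le\varepsilon^\gamma+n^{-1/2}$. Also $\varepsilon^2\kappa^{\alpha-1}\le\varepsilon^\gamma$, and $\varepsilon^4\kappa^{-3}\le\varepsilon^{(2+4\beta)/(2+\beta)}\le\varepsilon^\gamma$ because $\alpha\le\beta$. By Theorem 5.1, the bias is $\lesssim\rho$.

**Part (a).** We use the following consequence of van der Vaart and Wellner (1996, Theorem 2.14.1). Let $\{h_g:g\in\mathcal G\}$ have envelope $H$. Suppose that for every probability measure $Q$ there is a probability measure $Q'$ such that
$$\|h_g-h_{\tilde g}\|_{L^2(Q)}\le\|H\|_{L^2(Q)}\,\|g-\tilde g\|_{L^2(Q')}\quad\text{for all }g,\tilde g.\tag{5}$$
Then an empirical mean of $N$ i.i.d. terms satisfies $\mathbb E\sup_g|(\mathbb P_N-\mathbb P)h_g|\lesssim J\|H\|_2/\sqrt N$.

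The statistic $\hat A$ is an average of empirical means over $\lfloor n/2\rfloor$ disjoint pairs. Since $\Phi$ is $\frac12$-Lipschitz, (5) holds with $H=2$ and $Q'$ the average of the two marginals of $Q$. By Jensen's inequality, $\mathbb E\sup|\hat A-A|\lesssim J/\sqrt n$.

The statistic $\hat\Lambda$ is the average of $(\mathbb P_1\otimes\mathbb P_2)[gs]$ over all splits of the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with empirical measures $\mathbb P_1,\mathbb P_2$. It suffices to treat one split. With $\hat s(w)=\mathbb P_2\,s(w,\cdot)$,
$$(\mathbb P_1\otimes\mathbb P_2)[gs]-\mathbb E\hat\Lambda(g)=(\mathbb P_1-\mathbb P)[g\hat s]-(\mathbb P_2-\mathbb P)[\Pi_g].$$

For the first term, condition on the second part of the sample. Then (5) holds with $H=|\hat s|$ and $dQ'\propto\hat s^2dQ$. By (3), $\mathbb E\|\hat s\|_2^2\lesssim1+(n\kappa^3)^{-1}\lesssim1$.

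For the second term we argue as in Nolan and Pollard (1987). Cauchy–Schwarz gives
$$|\Pi_g(w)-\Pi_{\tilde g}(w)|^2\le\Gamma(w)\,\mathbb E\big[(g-\tilde g)^2(X')\,|\bar s(w,X')|\big].$$
Integrating over $Q$ proves (5) with $H=\Gamma$ and $dQ'(x')\propto\int\Gamma(w)|\bar s(w,x')|\,dQ(w)\,d\mathbb P(x')$.

Both terms thus have expected supremum $\lesssim J/\sqrt n$. Adding the bias proves the uniform bound. The excess risk is at most twice the uniform error.

**Part (b).** As a function of $\theta$, $\mathcal L^{\rm bin}$ has Hessian at least $cI$, where $c=2\sigma'(2)c_1$. Let $\theta^*$ be its minimizer on the unit ball, and let $G=\sup_{|\theta|\le1}|\nabla(\hat{\mathcal L}-\mathcal L^{\rm bin})|$. Then
$$\tfrac c2|\hat\theta-\theta^*|^2\le\mathcal L^{\rm bin}(\hat\theta)-\mathcal L^{\rm bin}(\theta^*)\le G\,|\hat\theta-\theta^*|,$$
so the excess risk is at most $2G^2/c$.

The gradient of $\hat\Lambda-\Lambda$ has coordinates $\hat\Lambda(S_j)-\Lambda(S_j)$. By (4) and the bias bound, each has second moment $\lesssim\rho^2$. Every fixed-order $\theta$-derivative of $\hat A-A$ is a centered U-statistic with a bounded kernel, and so has variance $\lesssim1/n$. Sobolev embedding on the ball gives $\mathbb E\sup|\nabla(\hat A-A)|^2\lesssim1/n$. Hence $\mathbb EG^2\lesssim\rho^2$. ∎

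### B.3 Proof of Theorem 6.2

Eventually $\kappa\ge\varepsilon^{4/5}$. The bias is then $o(n^{-1/2})$ by Theorem 5.1, and the degenerate part has variance $O(n^{-3/2})$. The linear part of $\hat{\mathcal L}(g)$ is the centered sample mean of
$$2\,\mathbb E[\Phi(g(X)-g(X'))\mid X]-2(g\Pi_1-\Pi_g).$$
It suffices to show that this function tends to $\varphi_g$ in $L^2$. That follows once we prove, for $h\in\{1,g\}$,
$$\Pi_h\to\tfrac12\mathbb E[h(X')\operatorname{sgn}(\tau-\tau')\mid X]+\nu_h(\tau)R^0\quad\text{in }L^2.$$

We treat the terms of (2) in turn. The term with $z$ contributes $O(\varepsilon/\kappa)=o(1)$ by Lemma A.1. Next, $K_\kappa(D)\to\mathbf 1\{\tau>\tau'\}$ and $R\to R^0$ in probability, and all of these are bounded. Finally,
$$|k_\kappa(D)-k_\kappa(\tau-\tau')|\lesssim\frac{|\Delta|+|\Delta'|}{\kappa}\big(q_\kappa(D)+q_\kappa(\tau-\tau')\big).$$
This follows from the mean value theorem if $|\Delta|+|\Delta'|\le\kappa$, and from the triangle inequality otherwise. Lemma A.1, which also holds with $\tau$ in place of $\hat\tau$, now shows that $\mathbb E[h(X')k_\kappa(D)\mid X]$ is within $O(\varepsilon/\kappa)$ of $(k_\kappa*\nu_h)(\tau)$ in $L^2$. The latter tends to the bounded function $\nu_h(\tau)$ in $L^2$, because $\nu_h\in L^2(\mathbb R)$ and $f\le B$. ∎

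## Appendix C. Proof of the minimax lower bound

### C.1 Indistinguishable laws

Take $Y\in\{\pm1\}$ and $\mu_0=0$, with $V$ uniform and independent of $(U,S)$. A *scheme* is a joint law of $(U,S,e,\tau)$ with $e\in[\frac14,\frac34]$ and $|\tau|\le1$. Every scheme can be realized by writing $(e,\tau)=\Xi(U,S,V)$ for a measurable $\Xi$. Our assumptions and targets depend only on the scheme. Unless stated otherwise, $e=1/2$.

**Lemma C.1.** *Suppose two schemes have the same law of $(U,S)$ and the same $\mathbb E[e\mid U,S]$ and $\mathbb E[e\tau\mid U,S]$. Then, for every $n$, every test between them errs with probability at least $1/4$ under some realization of one of them.*

*Proof.* The hypotheses say that $(T,Y)$ has the same law given $(U,S)$ in both schemes. For $\vartheta\in[0,1)^N$, replace $V$ in $\Xi$ by
$$\zeta=(NV+\vartheta_{\lfloor NV\rfloor})\bmod1 .$$
For each fixed $\vartheta$, the variable $\zeta$ is uniform and independent of $(U,S)$, so this realizes the same scheme.

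Now draw $\vartheta$ uniformly. Given covariates with distinct values of $\lfloor NV_i\rfloor$, the $\zeta_i$ are i.i.d. uniform. On this event the two mixtures of $n$-sample laws coincide. Their total variation distance is thus at most $n^2/N$. Take $N=2n^2$. ∎

### C.2 Proof of Theorem 7.1

Write $\Lambda=\Lambda(S)$, so $|\Lambda|\le\frac14$, and let $p_S=\mathbb P(S\ne S')\le\frac12$. Then
$$\mathcal L^{\rm bin}(\theta S)=\log2+p_S\log\cosh\theta-2\theta\Lambda.\tag{6}$$
A choice with $\theta\Lambda\le0$ has excess risk $4|\Lambda|$ in $\mathcal G_2$. In $\mathcal G_{\rm lin}$ it has excess risk at least $4\Lambda^2$, by comparison with $\theta=4\Lambda$.

For each term of $\rho$, we give two schemes, labeled $\pm$, that cannot be reliably distinguished. They have the same law of $S$, and $\pm\Lambda_\pm$ is at least a constant times that term. All claims then follow from (6).

Fix an even $C^\infty$ density $f_0$ supported on $[-\frac14,\frac14]$, with distribution function $F_0$. Let $p=f_0*f_0$, so $p(0)>0$. In all three constructions $U\sim f_0$. The model grows with $\varepsilon$ and $\delta$, so we may assume both are below a small constant. We use the bound $\|f_0(t)e^{i\lambda t}\|_{H^a}\lesssim\lambda^a$ for $\lambda\ge1$ and fixed $a\ge0$.

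**The term $n^{-1/2}$.** Let $\tau=U$ and $\mathbb E[S\mid U]=\pm n^{-1/2}U$. Then $\pm\Lambda_\pm=n^{-1/2}\,\mathbb E[U(F_0(U)-\frac12)]\gtrsim n^{-1/2}$. The Kullback–Leibler divergence between the two $n$-sample laws is at most $3/16$. By Pinsker's inequality, their total variation distance is below $1/2$.

**The term $\delta\varepsilon$.** Let $S$ and $\xi$ be independent fair signs, independent of $U$. Put
$$e=\tfrac12+\delta\xi,\qquad\tau=U\pm\tfrac\varepsilon2S(2\delta-\xi).$$
Since $\mathbb E[e(2\delta-\xi)]=0$, Lemma C.1 applies. We have $\tau=\tilde U\pm\delta\varepsilon S$, where $\tilde U=U\mp\frac\varepsilon2S\xi$ is independent of $S$. The group densities are mixtures of shifts of $f_0$, so Assumption 3.2 holds. The density of $\tilde U-\tilde U'$ is at least $p/2$, and hence
$$\pm\Lambda_\pm=\tfrac14\,\mathbb P(|\tilde U-\tilde U'|<2\delta\varepsilon)\gtrsim\delta\varepsilon .$$

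**The term $\varepsilon^\gamma$.** Let $\lambda=\varepsilon^{-2/(2+\beta)}$, so $\lambda\varepsilon\le1$. Put
$$\mathbb E[S\mid U]=a(U)=\tfrac12\lambda^{-\alpha}\sin\lambda U,\qquad j_\pm(U)=\tfrac12(1\mp\cos\lambda U).$$
Given $(U,S)$, an individual *moves* with probability $j_\pm(U)/\{2(1+Sa(U))\}\le1$. For an individual who moves, $\tau$ equals $U+\varepsilon$ or $U-\varepsilon$ with equal probability. Otherwise $\tau=U$. In both schemes $\mathbb E[\tau\mid U,S]=U$, so Lemma C.1 applies.

Given $U$, the probability of moving and belonging to a specified group is $j_\pm(U)/4$ for either group. The moves therefore cancel in $\nu_S$, and
$$\nu_S=af_0,\qquad f_\pm=f_0+\tfrac14\mathcal D(j_\pm f_0),$$
where $\mathcal Dh(t)=h(t+\varepsilon)+h(t-\varepsilon)-2h(t)$. The Fourier multiplier of $\mathcal D$ is bounded by $\varepsilon^2\omega^2$. Hence $\|f_\pm\|_{H^\beta}\lesssim1+\varepsilon^2\lambda^{\beta+2}=2$. Also $f_\pm\le2\|f_0\|_\infty$ and $\|\nu_S\|_{H^\alpha}\lesssim1$, so Assumption 3.2 holds.

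Integrating $f_\pm$ gives, uniformly in $t$,
$$F_\pm(t)-F_0(t)=\frac14\int_{-\varepsilon}^\varepsilon(\varepsilon-|u|)\,(j_\pm f_0)'(t+u)\,du=\pm\frac{\lambda c_\lambda}8f_0(t)\sin\lambda t+O(\varepsilon^2).$$
Here $c_\lambda=\int_{-\varepsilon}^\varepsilon(\varepsilon-|u|)\cos\lambda u\,du\ge\varepsilon^2/2$, and we used $\lambda\varepsilon^3\le\varepsilon^2$. Consequently,
$$\Lambda_\pm=\int af_0\,(F_0-\tfrac12)\pm\frac{\lambda^{1-\alpha}c_\lambda}{16}\int f_0^2\sin^2\lambda t\,dt+O(\lambda^{-\alpha}\varepsilon^2).$$
The first integral decays faster than any power of $\lambda$, and the second tends to $\frac12\int f_0^2$. For small $\varepsilon$ we obtain $\pm\Lambda_\pm\gtrsim\lambda^{1-\alpha}\varepsilon^2=\varepsilon^\gamma$. ∎

## Appendix D. Suboptimality of first-order labels

We prove Theorem 7.2, keeping the notation of Appendix C. The population loss with label $t^{(1)}$ is (6) with $\Lambda$ replaced by $\Lambda^{(1)}=\mathbb E[S(t^{(1)}-\frac12)]$.

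All schemes below have $|\mathbb E[S\mid\tau]|\le\frac14$. Then $p_S\ge\frac{15}{32}$ and $|\Lambda|\le\frac1{16}$, so the true minimizer $\operatorname{artanh}(2\Lambda/p_S)$ lies in $[-\frac12,\frac12]$. The two minimizers on $[-1,1]$ therefore differ by at least $\min\{\frac12,|\Lambda^{(1)}-\Lambda|\}$. Since (6) is strongly convex there, it suffices to bound $|\Lambda^{(1)}-\Lambda|$ from below.

**High temperature: $\kappa\ge\varepsilon^{2/(\bar m+1)}$.** Take $U=\tau$. With the odd function $\bar K_\kappa=\mathbf 1_{(0,\infty)}-K_\kappa$,
$$\Lambda-\Lambda^{(1)}=\iint\nu_S(t)f(t')\bar K_\kappa(t-t')\,dt\,dt' .$$
For $\lambda\ge1$, consider the two admissible choices
$$f=f_0\,(1\pm\tfrac12\lambda^{-\beta}\sin\lambda t),\qquad\nu_S=\tfrac18\lambda^{-\alpha}f_0\cos\lambda t .$$
For any bounded odd function $h$, symmetry in $(t,t')$ gives
$$\iint f_0(t)f_0(t')\cos(\lambda t)\sin(\lambda t')\,h(t-t')\,dt\,dt'=-\frac12\int p(u)h(u)\sin\lambda u\,du.\tag{7}$$
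The two biases thus differ in absolute value by $\frac18\lambda^{-\alpha-\beta}\,|\int_0^\infty p\bar K_\kappa\sin\lambda u\,du|$. Two integrations by parts show that
$$\int_0^\infty p\bar K_\kappa\sin\lambda u\,du=\frac{p(0)}{2\lambda}+O\Big(\frac{1+\kappa^{-1}}{\lambda^2}\Big).$$
Choose $\lambda=C(1+\kappa^{-1})$ with $C$ large. Then one of the two biases is $\gtrsim\min(\kappa,1)^m$.

For the logistic link we may instead take $f=f_0$ and $\nu_S(t)=tf_0(t)$. The bias is then
$$\tfrac12\int|u|\,\sigma(-|u|/\kappa)\,p(u)\,du\gtrsim\min(\kappa,1)^2 .$$
So in every case some scheme has bias $\gtrsim\min(\kappa,1)^{\bar m}\ge\varepsilon^{2\bar m/(\bar m+1)}$.

In the remaining two regimes, let $\tau\sim f_0$ be independent of a fair sign $S$, and put $u=\tau-\tau'$. Then $\Lambda=0$ and
$$\Lambda^{(1)}=\tfrac12\mathbb E\big[K_\kappa(D)-\tfrac12+k_\kappa(D)(\Delta-\Delta')\mid S=1,S'=-1\big].\tag{8}$$
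Expectations below are conditional on this event.

**Low temperature: $\kappa<c_2\varepsilon$.** Let $h=\varepsilon/2$. Put $U=h\lceil\tau/h\rceil+h/2$ if $S=1$, and $U=h\lfloor\tau/h\rfloor$ if $S=-1$. Then $|\Delta|\le\varepsilon$ and $D\ge u+h/2$, so
$$\mathbb E\operatorname{sgn}D\ge\mathbb P(|u|<h/2)\gtrsim\varepsilon .$$
In particular, the hard plug-in label has bias of order $\varepsilon$.

Moreover, $D\in h(\mathbb Z+\frac12)$, and each value has probability $\lesssim\varepsilon$. The integrand in (8) differs from $\frac12\operatorname{sgn}D$ by $\lesssim(1+\varepsilon/\kappa)e^{-|D|/\kappa}$. The expectation of this difference is $\lesssim\varepsilon(1+\varepsilon/\kappa)e^{-\varepsilon/(4\kappa)}$. For a small enough constant $c_2$, we get $\Lambda^{(1)}\gtrsim\varepsilon\ge\varepsilon^{2\bar m/(\bar m+1)}$.

**Intermediate temperature: $c_2\varepsilon\le\kappa<\varepsilon^{2/(\bar m+1)}$.** Fix $\omega_0>0$ with $\mathcal Fk(\omega_0)\ne0$. Let $\lambda=\omega_0/\kappa$ and $\eta=c_3\varepsilon$ with $c_3\le c_2$. Define $U=\tau-\Delta$, where
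$$\Delta=\eta\cos\lambda\tau\ \text{ if }S=1,\qquad\Delta=\pm\eta\sin\lambda\tau\ \text{ if }S=-1 .$$
Since $\eta\le\kappa$, Taylor's theorem shows that the integrand in (8) is
$$K_\kappa(u)-\tfrac12-\tfrac12k_\kappa'(u)(\Delta-\Delta')^2+O\big(\eta^3\kappa^{-2}q_\kappa(u)\big).$$
Subtracting the two sign choices and using (7),
$$\Lambda^{(1)}_+-\Lambda^{(1)}_-=-\frac{\eta^2}{2\kappa}\int k'(v)\sin(\omega_0v)\,p(\kappa v)\,dv+O(\eta^3\kappa^{-2}).$$
As $\kappa\to0$, the integral tends to $-\omega_0\mathcal Fk(\omega_0)p(0)\ne0$. For small $\varepsilon$ and small $c_3/c_2$, one of the two schemes therefore has $|\Lambda^{(1)}|\gtrsim\varepsilon^2/\kappa\ge\varepsilon^{2\bar m/(\bar m+1)}$. ∎

## Appendix E. Ordinal targets

We prove Theorem 7.3. Constants here may depend on $\Theta$.

**Step 1: Two profiles have equal group means but different targets.** Suppose not, so that $\Theta$ depends only on the group means. Take any profile, with group means $\bar\tau_i\in(-\frac12,\frac12)$.

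Choose an odd increasing diffeomorphism $h$ with $h(\frac12-\eta)\le\eta$. The convex hull of its graph contains $\pm(\frac12,\frac12)$ and points within $2\eta$ of $\pm(\frac12,0)$. For small $\eta$, its interior thus contains every point $(\bar\tau_i,0)$.

The pairs $(\int tf,\int hf)$ attained by continuous positive densities form a convex set that is dense in this hull. That set therefore contains the interior of the hull. So there is a second profile with the same group means under which $h(\tau)$ has mean zero in every group.

By our supposition and ordinality, $\Theta$ takes the same value at the first profile, the second profile, the image of the second under $h$, and the profile of uniform densities. Hence $\Theta$ is constant, a contradiction.

**Step 2: A chain of $O(\varepsilon^{-2})$ indistinguishable profiles joins them.** Let $\mathbf f$ and $\tilde{\mathbf f}$ be two profiles with equal group means and different targets. Put $\mathbf f^j=\mathbf f+\frac jN(\tilde{\mathbf f}-\mathbf f)$ for $0\le j\le N$. We work within one group and drop its index.

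The function $\Psi(t)=\int_{-1/2}^t(t-u)(\tilde f-f)(u)\,du$ is $C^2$. Since the masses and the means agree, $\Psi$ and $\Psi'$ vanish at both endpoints. Take a smooth partition of unity $(\phi_l)$ with supports of length at most $\varepsilon$, bounded overlap, $|\phi_l'|\lesssim\varepsilon^{-1}$ and $|\phi_l''|\lesssim\varepsilon^{-2}$. Let $v_l=(\Psi\phi_l)''/N$. Then
$$\int v_l=\int t\,v_l=0,\qquad\sum_lv_l=f^{j+1}-f^j,\qquad\sum_l|v_l|\lesssim\frac1{N\varepsilon^2}.$$
Take $N=\lceil C\varepsilon^{-2}\rceil$ with $C$ so large that the last sum is below $\min(f,\tilde f)$ in every group. Then $f_*=f^j-\sum_lv_l^-$ is nonnegative, and
$$f^j=f_*+\sum_lv_l^-,\qquad f^{j+1}=f_*+\sum_lv_l^+ .$$
The positive and negative parts $v_l^+$ and $v_l^-$ have the same mass and the same barycenter.

Draw $\tau$ from either mixture. Set $U=\tau$ on the component $f_*$, and let $U$ be the common barycenter on the $l$-th component. Both schemes have $|\tau-U|\le\varepsilon$, the same law of $(U,S)$, and $\mathbb E[\tau\mid U,S]=U$. Lemma C.1, whose proof does not use that $S$ is binary, applies to every consecutive pair.

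By the triangle inequality, some consecutive pair has targets at distance at least $\operatorname{dist}(\Theta(\mathbf f),\Theta(\tilde{\mathbf f}))/N\gtrsim\varepsilon^2$. Applying Lemma C.1 to the test that picks the target nearer to $\hat\Theta$ completes the proof. ∎
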